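# How Many Transitions Can Be Dropped? Q-Value Divergence on X% Datasets with Gaussian Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Yue et al. (2023) detect Q-value divergence in offline RL with an eigenvalue called SEEM. They observe that keeping only X% of the transitions of a dataset provokes divergence, and they propose LayerNorm as a remedy. We show how far that remedy can go for a linear critic on frozen, layer-normalized, stationary Gaussian features with independent coordinates, trained on on-policy data without a target network. When the number $n$ of transitions grows in proportion to the dimension $d$, we obtain a sharp divergence criterion, and the limit of SEEM in the divergent case, for any selection of transitions made independently of the features.

If the features follow an autoregression whose coefficient equals the discount $\gamma$, the criterion has a closed form with a phase transition at exactly **X = 50**. Above 50%, a horizon-independent number of transitions per feature guarantees convergence. Below 50%, the number required grows linearly with the horizon.

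No percentage below 100 is safe for all feature processes. Among processes whose spectral density is comparable to that autoregression, randomly dropping a fixed fraction $q$ makes the worst-case requirement $n=\Theta\big(q^3d/(1-\gamma)\big)$ as $\gamma\to1$. Complete trajectories converge at every ratio $n/d\ne1$.

## 1 Introduction

Value estimates in offline RL often diverge. The usual explanation is the deadly triad of off-policy data, function approximation and bootstrapping [2, 3]. Yue et al. [1] describe the mechanism as *self-excitation*: an update raises the bootstrapped targets faster than the predictions. They measure it by SEEM, the largest real part of an eigenvalue of the matrix that drives the temporal-difference (TD) errors. They trace a positive SEEM to large kernel values at far-away inputs, and suppress these values with LayerNorm.

Their hardest benchmark is the *X% dataset*, a random subset of the transitions of complete trajectories. Standard algorithms deteriorate badly at 10% and 1%, and LayerNorm improves them considerably. This leads to our question: ***how many transitions can be dropped before even a normalized critic diverges?***

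**Why should dropping transitions matter?** In a complete trajectory, every next state except the last is also a training input. Subsampling breaks this chain without changing the distribution of a transition. Criteria based on the population TD matrix [3, 4] therefore cannot see the effect. Models with independent transitions cannot see the dependence on X, because they have no chain to break.

**What can normalization guarantee?** LayerNorm with sufficient weight decay stabilizes wide critics [5]. In that analysis, weight decay absorbs a term caused by off-policy sampling. One may hope that normalization alone suffices when the data are on-policy and no action is out of distribution. We show that it does not, and we quantify the failure.

We study a linear critic on layer-normalized Gaussian features, with $n/d\to c$. There are three contributions.

- **Exact criterion.** We decide between convergence and divergence, off a critical boundary, for every feature-independent selection of transitions. In the divergent case we compute the limit of SEEM (Theorem 1).
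- **A threshold at 50%.** For autoregressive features with coefficient $\gamma$, divergence occurs in an explicit window $c_-<c<c_+$. The upper end stays bounded as $\gamma\to1$ if and only if more than half of the transitions are kept (Theorem 2).
- **A matched lower bound.** For every dropped fraction $q\in(0,1)$ and $\gamma$ near 1, we construct features that diverge with $c\gtrsim q^3/(1-\gamma)$. This is optimal up to an absolute constant among spectral densities comparable to the autoregressive one (Theorem 3).

## 2 Preliminaries

**Notation.** Fix $\gamma\in(0,1)$ and put
$$h=1-\gamma^2,\qquad D(\omega)=1-\gamma e^{i\omega},\qquad \langle g\rangle=\frac1{2\pi}\int_{-\pi}^{\pi}g(\omega)\,d\omega .$$
The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. "With high probability" (w.h.p.) means with probability tending to one as $d\to\infty$, all other parameters being fixed.

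**Features.** Let $(\xi_t)_{t\in\mathbb Z}$ be a centered stationary real Gaussian process with spectral density $f$, where $\langle f\rangle=1$ and $0<\inf f\le\sup f<\infty$. The feature $\phi_t\in\mathbb R^d$ has independent coordinate processes, each distributed as $\xi/\sqrt d$. For a fixed, arbitrarily small $\varepsilon>0$, the critic is
$$Q_\theta(s_t)=\theta^\top\psi_t,\qquad \psi_t=\frac{\sqrt{1+\varepsilon}\;\phi_t}{\sqrt{\|\phi_t\|^2+\varepsilon}} .$$
Up to constant rescalings this is LayerNorm, since subtracting the mean of $d+1$ such coordinates leaves $d$ such coordinates in an orthonormal basis. Yue et al. use this architecture on Baird's example.

The state $s_t$ is the history of the process, or any Markov state that determines $\phi_t$. There is one action, so the data are on-policy.

**Datasets.** The dataset consists of the transitions $(s_t,r_t,s_{t+1})$ with $t\in\mathcal K$. The set $\mathcal K\subset\mathbb Z$ is chosen independently of the features, $n=|\mathcal K|$, and $n/d\to c\in(0,\infty)$. In an *X% dataset*, each $t\in\{1,\dots,m\}$ is kept independently with probability $p=X/100$, and $pm/d\to c$. We write $q=1-p$.

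**SEEM.** Q-value iteration with learning rate $\eta$ is
$$\theta\leftarrow\theta-\eta\sum_{t\in\mathcal K}u_t\psi_t,\qquad u_t=Q_\theta(s_t)-r_t-\gamma Q_\theta(s_{t+1}).$$
The TD errors evolve exactly by $u\leftarrow(I+\eta A)u$, where $A_{ts}=(\gamma\psi_{t+1}-\psi_t)^\top\psi_s$ for $t,s\in\mathcal K$. SEEM is the largest real part of an eigenvalue of $A$.

We say that the iteration *converges* if, for all small enough $\eta$, the parameter converges for all rewards and initializations. It *diverges* if, for every $\eta>0$ and all rewards, the vector of Q-values at the dataset's states grows exponentially from every initialization outside a proper affine subspace.

## 3 Theoretical Analysis

### 3.1 The Limit of SEEM

Define three matrices, indexed by $t,s\in\mathcal K$:
$$\Sigma_{ts}=\mathbb E\,\xi_t\xi_s,\qquad F_{ts}=\mathbb E\,\xi_t(\xi_s-\gamma\xi_{s+1}),\qquad P_{ts}=\mathbb E(\xi_t-\gamma\xi_{t+1})(\xi_s-\gamma\xi_{s+1}).$$
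For $\operatorname{Re}\lambda\ge0$, let $G=G(\lambda)=(\lambda+F)^{-1}$ and
$$\beta_d(\lambda)=1-\tfrac1d\operatorname{Tr}(FG),\qquad x_d(\lambda)=\lambda\beta_d(\lambda),\qquad \Gamma_d(\lambda)=\tfrac1d\operatorname{Tr}(PG\Sigma G^*).$$

**Assumption 1.** *The functions $\beta_d$ and $\Gamma_d$ converge pointwise to limits $\beta$ and $\Gamma$. We write $x(\lambda)=\lambda\beta(\lambda)$.*

The functions $\beta_d,\Gamma_d$ are uniformly bounded and uniformly Lipschitz, by Lemma 1. Hence the convergence is locally uniform, and the assumption always holds along a subsequence. For X% datasets it holds almost surely (Lemma 6). Put
$$\Omega=\{\lambda:\operatorname{Re}\lambda>0,\ \operatorname{Re}x(\lambda)>0\},\qquad \Gamma_{\max}=\sup_\Omega\Gamma .$$

**Theorem 1.** *In the setting of Section 2, suppose that Assumption 1 holds.*

*(a) If $\Gamma_{\max}<1$, the iteration converges w.h.p.*

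*(b) If $\Gamma_{\max}>1$, it diverges w.h.p. For some $\delta>0$, at least $\delta d$ eigenvalues of $A$ have positive real part w.h.p., and*
$$\mathrm{SEEM}\to x^*:=\sup\{\operatorname{Re}x(\lambda):\lambda\in\Omega,\ \Gamma(\lambda)>1\}\quad\text{in probability.}$$

*(c) For a complete trajectory ($p=1$), case (a) holds for every $f$ and every $c\neq1$.*

Parts (a) and (b) are proved in Appendix B. Part (c) and the remaining theorems are proved in Appendix C.

### 3.2 Predicting Divergence on X% Datasets

Take $\xi_{t+1}=\gamma\xi_t+\sqrt h\,z_t$ with independent standard Gaussians $z_t$. The features then decorrelate over one effective horizon, and the spectral density is $f_\gamma=h/|D|^2$.

**Theorem 2.** *Let $f=f_\gamma$, and consider an X% dataset with $p\in(0,1)$. Put*
$$c_-=1-\gamma^2q,\qquad c_+=\frac{1-2\gamma^2p+\sqrt{(1-2\gamma^2p)^2+4h\gamma^2p}}{2h}.$$
*The iteration converges w.h.p. if $c<c_-$ or $c>c_+$. It diverges w.h.p. if $c_-<c<c_+$, and then*
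$$\mathrm{SEEM}\to\frac{h(\zeta-1)(\zeta-c)}{\zeta}\quad\text{in probability},$$
*where $\zeta$ is the positive root of $h\zeta^2+\gamma^2p(2\zeta-1)=c$.*

The formula makes two predictions.

- **A phase transition at 50%.** As $\gamma\to1$,
$$c_+\sim\begin{cases}p/(2p-1),&p>1/2,\\ (2h)^{-1/2},&p=1/2,\\ (1-2p)/h,&p<1/2.\end{cases}$$
- **A counting rule.** The window tends to $\{c:|c-1|<cq/p\}$. In the long-horizon limit, the iteration therefore diverges when the number of dropped transitions exceeds $|n-d|$.

For $\gamma=0.99$ the theorem gives these windows.

| Transitions kept | 90% | 50% | 10% | 1% |
|---|---|---|---|---|
| Divergent $n/d$ | 0.90 to 1.12 | 0.51 to 5.49 | 0.12 to 40.5 | 0.03 to 49.3 |

### 3.3 Discussions

**Interpretation.** The diagonal entries of $A$ are negative w.h.p., because all $\psi_t$ have nearly unit length. No transition excites itself, and no kernel value is large. The instability is collective and involves a positive fraction of the eigenvalues. The proofs also apply with $\psi_t=\phi_t$, so in this model LayerNorm does not move the thresholds.

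**The pattern matters as well as the size.** At $\gamma=0.99$, a 1% dataset with $40d$ transitions diverges. A contiguous piece of the same trajectory with $40d$ transitions converges. The two datasets have the same size and the same distribution of single transitions.

**Similarities and differences to previous works.** As $p\to0$ the kept transitions become independent, and the window tends to $(h,1/h)$. This agrees with the elliptical support found by Akemann, Byun and Kang [6] for complex non-Hermitian Wishart matrices, with correlation $\sqrt h$. Their model has independent samples, so it contains no analogue of $p$. Appendix A discusses the literature on dependent samples.

## 4 The Worst-Case Price of Dropping Transitions

Theorem 2 might suggest that keeping most transitions is always enough. The next result rules this out. For $\kappa\ge1$, let $\mathcal F_\kappa(\gamma)$ be the set of spectral densities with $\langle f\rangle=1$ and $f_\gamma/\kappa\le f\le\kappa f_\gamma$.

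**Theorem 3.** *There is an absolute constant $a_0>0$ such that the following holds for X% datasets with any fixed $q\in(0,1)$.*

*(a) (Lower bound.) There are $\kappa$ and $\gamma_0<1$, depending only on $q$, with the following property. For each $\gamma\in(\gamma_0,1)$ there are a trigonometric polynomial $f\in\mathcal F_\kappa(\gamma)$ and a nonempty open interval of ratios*
$$c\ge \frac{a_0\,q^3}{1-\gamma^2}$$
*at which the iteration diverges w.h.p.*

*(b) (Upper bound.) For every $\kappa$ there is $\gamma_0=\gamma_0(\kappa,q)<1$ such that the iteration converges w.h.p. whenever $\gamma\in(\gamma_0,1)$, $f\in\mathcal F_\kappa(\gamma)$ and*
$$c\ge\frac{400\,q^3}{1-\gamma^2}.$$

The features in (a) are finite moving averages, so the environment has a finite-dimensional Markov state. The construction makes $f(\omega)$ roughly proportional to $1/|\omega|$ on one octave. The TD modes in that octave then rotate at a common speed with little damping, which amplifies the perturbation caused by the missing transitions.

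## 5 Conclusion and Limitations

In our model, dropping transitions is enough to cause divergence, even with on-policy data and normalized features. For autoregressive features with coefficient $\gamma$, the critical percentage is 50. In the worst case over comparable spectra, the price is cubic in the dropped fraction and linear in the horizon.

The analysis is limited to frozen Gaussian features with independent coordinates, full-batch updates, one action and no target network. The limit $d\to\infty$ is taken before $\gamma\to1$, and the boundary case $\Gamma_{\max}=1$ is not classified. The results limit what normalization alone can guarantee. They do not contradict the gains measured in [1], where the features are trained and extrapolation is a further source of instability.

## A Related Works

**Stability of TD learning.** On-policy linear TD is stable at the population level [3]. Theorem 1(c) is a high-dimensional form of that positivity argument. Spectral criteria for off-policy TD and fitted Q-iteration appear in [4, 7]. Gallici et al. [5] combine LayerNorm with weight decay, and note that Baird's off-policy example needs the latter. Brellmann et al. [8] use random matrix theory to compute the error of least-squares TD. We know of no earlier result on how stability depends on the retained fraction of a trajectory.

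**Non-Hermitian random matrices.** Nowak and Tarnowski [9] derive equations for the spectrum of $Z^*BZ$, with Gaussian $Z$ and general $B$, by diagrammatic methods. Bose and Hachem [10, 11] and Yao and Yuan [12] prove limit theorems for the eigenvalue distributions of lagged autocovariance matrices. Our Lemma 3 is a quantitative version of the self-consistent equation in [9–11].

Deciding stability requires more than a limiting distribution. We must locate its edge for non-normal $B$, exclude even one outlier, and handle real, normalized features. We use Girko's Hermitization [16], Gaussian integration by parts as in [15], a Fock-space factorization of the kind used by Lehner [14], and the spectral inclusion theorem of [13].

## B Proof of the Main Theorem

We condition on $\mathcal K$. Constants $C$ do not depend on $d$.

Let $N\le2n$ be the number of states in the dataset, and put $\alpha=N/d$. Let $\Phi,\Psi\in\mathbb R^{N\times d}$ have rows $\phi_t,\psi_t$. Then $\Phi=C_0^{1/2}Z$, where $C_0$ has spectrum in $[\inf f,\sup f]$ and $Z$ has independent $\mathcal N(0,1/d)$ entries.

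Let $L$ and $\mathsf D$ be the $n\times N$ matrices with rows $e_t^\top$ and $(e_t-\gamma e_{t+1})^\top$, for $t\in\mathcal K$. Put
$$V=LC_0^{1/2},\qquad W=\mathsf DC_0^{1/2},\qquad B=W^\top V,\qquad J=\Psi^\top\mathsf D^\top L\Psi .$$
Then $\Sigma=VV^\top$, $P=WW^\top$, $F=VW^\top$ and $A^\top=-L\Psi\Psi^\top\mathsf D^\top$. The matrices $A$ and $-J$ have the same nonzero eigenvalues. The update is $\theta\leftarrow(I-\eta J^\top)\theta+\text{const}$.

Gaussian norm and $\chi^2$ tail bounds show that, w.h.p.,
$$\|Z\|\le C,\qquad\|\Psi-\Phi\|\le d^{-1/3},\qquad \|J-Z^\top BZ\|\le Cd^{-1/3}.\tag{1}$$

### B.1 Deterministic Facts

**Lemma 1.** *Let $S=(F+F^\top)/2$ and $\operatorname{Re}\lambda\ge0$.*

*(i) We have $S=(P+h\Sigma)/2$, $\|G\|\le C$, and*
$$\operatorname{Re}x_d(\lambda)=\operatorname{Re}\lambda\,\big(1-\tfrac1d\|FG\|_F^2\big)-\tfrac1d|\lambda|^2\operatorname{Tr}(GSG^*).\tag{2}$$

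*(ii) If $\lambda,\lambda',x_d(\lambda),x_d(\lambda')$ have positive real parts, then*
$$|\lambda-\lambda'|\le\frac{2\operatorname{Re}\lambda}{\operatorname{Re}x_d(\lambda)}\,|x_d(\lambda)-x_d(\lambda')|.$$

*(iii) Every $z$ with $\operatorname{Re}z\ge0$ equals $x(\lambda)$ for some $\lambda\in\overline\Omega$ with $|\lambda|\le|z|+C$.*

*Proof.* (i) The first identity follows from $2\operatorname{Re}D=|D|^2+h$. It gives $S\succeq\frac h2\inf f$, which bounds $G$. For (2), take the real part of the trace of $\lambda GF=|\lambda|^2GFG^*+\lambda GFF^\top G^*$.

(ii) The resolvent identity gives
$$x_d(\lambda)-x_d(\lambda')=(\lambda-\lambda')\big(1-\tfrac1d\operatorname{Tr}[FG(\lambda)FG(\lambda')]\big).$$
By (2) and Cauchy–Schwarz, the trace term has modulus at most $(1-\operatorname{Re}x_d(\lambda)/\operatorname{Re}\lambda)^{1/2}$.

(iii) By (i), $\lambda-x(\lambda)=\lim\frac1d\operatorname{Tr}F(I-FG)$ is bounded and has nonnegative real part. If $\operatorname{Re}z>0$, the map $\lambda\mapsto z+\lambda-x(\lambda)$ therefore preserves $\{\operatorname{Re}\lambda\ge\operatorname{Re}z,\ |\lambda|\le|z|+C\}$. Brouwer's theorem gives a solution. For $\operatorname{Re}z=0$, take limits. ∎

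### B.2 Excluding Eigenvalues

**Lemma 2.** *Let $\mathcal C\subset\{\operatorname{Re}\lambda\ge0\}$ be compact, with $\Gamma<1$ on $\mathcal C$. Then w.h.p. the matrix*
$$\widehat X(\lambda)=\begin{pmatrix}\lambda I_n&L\Psi\\-\Psi^\top\mathsf D^\top&\beta(\lambda)I_d\end{pmatrix}$$
*is invertible for all $\lambda\in\mathcal C$.*

*Proof.* We use the following form of [13, Theorem 2.1]. Let $X=X_0+\sum_jg_jX_j$ be a self-adjoint $k\times k$ matrix, with independent standard Gaussians $g_j$. Let $X_{\rm free}=X_0\otimes1+\sum_jX_j\otimes(\ell_j+\ell_j^*)$, where the creation operators $\ell_j$ on full Fock space satisfy $\ell_i^*\ell_j=\delta_{ij}$. Put $v_X^2=\|\operatorname{Cov}(X)\|$ and $\sigma_X^2=\|\sum_jX_j^2\|$. With probability at least $1-e^{-t^2}$, every eigenvalue of $X$ is within
$$C\big(\sqrt{v_X\sigma_X}\,(\log k)^{3/4}+v_Xt\big)$$
of the spectrum of $X_{\rm free}$.

Apply this to the Hermitian dilation of
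$$X=\begin{pmatrix}\lambda&VZ\\-Z^\top W^\top&\beta_d(\lambda)\end{pmatrix},\qquad X_{(t,i)}=\frac1{\sqrt d}\begin{pmatrix}0&Ve_te_i^\top\\-e_ie_t^\top W^\top&0\end{pmatrix}.$$
Here $v_X\le C/\sqrt d$ and $\sigma_X\le C$. We must bound $\|X_{\rm free}^{-1}\|$.

Let $\mathsf G=\operatorname{diag}(G,I_d)$. Direct multiplication gives $\sum_jX_j\mathsf GX_j=-\operatorname{diag}\big(F,\frac1d\operatorname{Tr}(FG)I_d\big)$, so $X_0=\mathsf G^{-1}+\sum_jX_j\mathsf GX_j$. Consequently
$$X_{\rm free}=(1+\mathcal V)\,\mathsf G^{-1}(1+\mathcal U),\qquad \mathcal U=\sum_j\mathsf GX_j\otimes\ell_j,\qquad\mathcal V=\sum_jX_j\mathsf G\otimes\ell_j^* .$$
Both $\mathcal U$ and $\mathcal V$ are block off-diagonal. For any $n\times n$ matrix $Y$,
$$\mathcal U_{21}^*\mathcal U_{21}=P,\qquad \mathcal U_{12}^*Y\mathcal U_{12}=\tfrac1d\operatorname{Tr}(YG\Sigma G^*)\,I_d,$$
$$\mathcal V_{12}\mathcal V_{12}^*=\Sigma,\qquad\mathcal V_{21}Y\mathcal V_{21}^*=\tfrac1d\operatorname{Tr}(PGYG^*)\,I_d .$$
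Thus all four blocks are bounded, and $\|\mathcal U_{21}\mathcal U_{12}\|^2=\|\mathcal V_{21}\mathcal V_{12}\|^2=\Gamma_d(\lambda)$. Schur complements give $\|X_{\rm free}^{-1}\|\le C(1-\sqrt{\Gamma_d(\lambda)})^{-2}$.

For each $\lambda\in\mathcal C$, the least singular value of $X$ therefore exceeds, w.h.p., a positive constant that is uniform over $\mathcal C$. Since $X$ is uniformly Lipschitz in $\lambda$, a finite net gives such a bound simultaneously for all $\lambda\in\mathcal C$. Finally, $\sup_{\mathcal C}\|\widehat X-X\|\to0$ on the event (1). ∎

**Proof of Theorem 1(a).** On the event (1), $\|A\|\le C$. Apply Lemma 2 to the intersection of $\overline\Omega$ with a large closed disc.

If $x(\lambda)\ne0$, then $\det\widehat X(\lambda)$ is a nonzero multiple of $\det(x(\lambda)-A^\top)$. By Lemma 1(iii), all nonzero eigenvalues of $A$ therefore have negative real part.

Now take $\lambda\in\overline\Omega$ with $x(\lambda)=0$. If $\beta(\lambda)\ne0$, then $\lambda=0$, and invertibility of $\widehat X$ means that $A$ is invertible. If $\beta(\lambda)=0$, it implies that $J$ is invertible. In the first case the TD errors decay geometrically for small $\eta$. In the second, $I-\eta J^\top$ has spectral radius below one for small $\eta$. In both cases $\theta$ converges. ∎

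**Proof that $\mathrm{SEEM}\le x^*+o(1)$ in Theorem 1(b).** The function $\Gamma$ tends to zero at infinity. On $\operatorname{Re}\lambda>0$ it is subharmonic, because $\Gamma_d=\frac1d\|W^\top GV\|_F^2$. It is real-analytic there, by Montel's theorem applied to $\frac1d\operatorname{Tr}[PG(\lambda)\Sigma G(\mu)^\top]$. So $\Gamma$ has no local maximum.

By the definition of $x^*$, we have $\Gamma\le1$ on the open set $\{\lambda\in\Omega:\operatorname{Re}x(\lambda)>x^*\}$. Hence $\Gamma<1$ there. For any fixed $x_0>x^*$, Lemmas 1(iii) and 2 now exclude eigenvalues of $A$ with real part at least $x_0$, w.h.p. ∎

### B.3 Producing Unstable Eigenvalues

We compare $J$ with a matrix that has the same limiting moments and no unstable eigenvalue. If $J$ had too few unstable eigenvalues, the two logarithmic potentials would agree at a certain point. We show that they differ there.

For a $d\times d$ matrix $Y$ and $\sigma\ge0$, write
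$$U_\sigma(Y)=\tfrac1{2d}\log\det(Y^*Y+\sigma^2).$$

In the next lemma, $Z$ has independent real or circular complex Gaussian entries of variance $1/d$. The matrix $B$ is any deterministic $N\times N$ matrix with $\|B\|\le C$, and $|x|\le C$, $0<\sigma\le1$. Put
$$\mathcal Z=I_2\otimes Z,\quad\mathcal B=\begin{pmatrix}0&B\\B^*&0\end{pmatrix},\quad\Lambda=\begin{pmatrix}-i\sigma&x\\\bar x&-i\sigma\end{pmatrix},\quad\mathcal G=(\mathcal Z^*\mathcal B\mathcal Z+\Lambda)^{-1},$$
where $2\times2$ matrices are tensored with identities as needed.

Let $\hat g$ be the $2\times2$ matrix of traces of the blocks of $\mathcal G$, divided by $d$, and let $g=\mathbb E\hat g$. Then
$$g=\begin{pmatrix}iv&\bar g_0\\g_0&iv\end{pmatrix},\qquad w:=g^{-1}=\begin{pmatrix}-iy&\lambda\\\bar\lambda&-iy\end{pmatrix},\qquad(\lambda,y)=\frac{(\bar g_0,v)}{|g_0|^2+v^2}.$$
Here $v=\mathbb E\int\frac{\sigma}{t^2+\sigma^2}\,d\nu(t)$, where $\nu$ is the singular value distribution of $Z^*BZ+x$.

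**Lemma 3.** *Let $Y=B+\lambda$, $k_1=\frac1d\operatorname{Tr}Y^*(YY^*+y^2)^{-1}$ and $k_2=\frac1d\operatorname{Tr}(YY^*+y^2)^{-1}$. Up to errors $O(\sigma^{-8}/d)$,*
$$x=(1-\alpha)\lambda+\lambda^2k_1+y^2(2\lambda k_2-\bar k_1),\tag{3}$$
$$\sigma=y\big(1-\alpha+2\operatorname{Re}(\lambda k_1)-|\lambda|^2k_2+y^2k_2\big).\tag{4}$$
*If $B$ depends on a real parameter $s$ with bounded derivative, then, up to the same error,*
$$\partial_s\,\mathbb EU_\sigma(Z^*BZ+x)=\tfrac1{2d}\,\partial_s\log\det(Y^*Y+y^2),\tag{5}$$
*where $\lambda$ and $y$ are held fixed on the right. For fixed $x\ne0$ and large $d$,*
$$\mathbb E\,\nu([0,t])\le Ct\qquad\text{for }t\ge d^{-1/10}.\tag{6}$$

*Proof.* Jensen's inequality gives $v\ge\sigma/C$, and clearly $\|g\|\le1/\sigma$. Hence
$$\|w\|\le 1/v\le C/\sigma,\qquad\|w\|^2=y/v,\qquad\|(w+\mathcal B)^{-1}\|\le1/y\le C/\sigma^3 .$$

Let $\mathcal R=\mathcal Z\mathcal G\mathcal Z^*$. Gaussian integration by parts in the left factor $\mathcal Z$ gives
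$$\mathbb E\mathcal R=g-\mathbb E[\hat g\mathcal B\mathcal R]+\mathcal E .$$
In the complex case $\mathcal E=0$. In the real case, block $(j,k)$ of $\mathcal E$ is
$$-\frac1d\sum_{l=1}^2\mathbb E\big[((\mathcal G\mathcal Z^\top\mathcal B)^{jl})^\top(\mathcal G\mathcal Z^\top)^{lk}\big],$$
whose norm is at most $C/(d\sigma^2)$.

The Gaussian Poincaré inequality gives $\mathbb E\|\hat g-g\|^2\le C/(d^2\sigma^4)$. So $(I+g\mathcal B)\mathbb E\mathcal R=g+O(\sigma^{-3}/d)$, and therefore
$$\mathbb E\mathcal R=(w+\mathcal B)^{-1}+O(\sigma^{-7}/d)$$
in operator norm. This proves (5), whose left side equals $\frac1{2d}\operatorname{Re}\operatorname{Tr}(\partial_s\mathcal B\,\mathbb E\mathcal R)$.

Next take expected block traces in $(\mathcal Z^*\mathcal B\mathcal Z+\Lambda)\mathcal G=I$, and multiply by $w$ on the right. This gives
$$\Lambda=(1-\alpha)w+w\begin{pmatrix}iyk_2&\bar k_1\\k_1&iyk_2\end{pmatrix}w+O(\sigma^{-8}/d).$$
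The middle matrix consists of the block traces of $(w+\mathcal B)^{-1}$, divided by $d$. Entries $(1,2)$ and $(1,1)$ give (3) and (4).

The middle matrix has norm at most $\alpha/y$, so $|x|\le(1+2\alpha)/v+O(\sigma^{-8}/d)$. Thus $v\le C$ when $\sigma\ge d^{-1/10}$. Now (6) follows from $\mathbb E\nu([0,\sigma])\le2\sigma v$. ∎

**A similarity path.** Return to $B=W^\top V$. Let the columns of $O$ be an orthonormal basis of $\ker V$, and let $\Theta=[W^\top,O]$. Then $B\Theta=\Theta(F\oplus0)$. The inverse of $\Theta$ has block rows $F^{-1}V$ and $O^\top(I-W^\top F^{-1}V)$, so $\Theta$ and $\Theta^{-1}$ are bounded.

Write the polar decomposition as $\Theta=e^HO_1$, with $H$ real, symmetric and bounded. Define
$$B_0=O_1(F\oplus0)O_1^\top,\qquad B_s=e^{sH}B_0e^{-sH},\qquad\Gamma^{(s)}(\lambda)=\tfrac1d\|B_s(\lambda+B_s)^{-1}\|_F^2 .$$
Then $B_1=B$ and $B_0+B_0^\top\succeq0$. Also $\Gamma^{(0)}=\frac1d\|FG\|_F^2$ and $\Gamma^{(1)}=\Gamma_d$. In an eigenbasis of $H$, the quantity $\Gamma^{(s)}$ is a nonnegative combination of exponentials in $s$, so it is convex in $s$.

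**Lemma 4.** *Let $\lambda_1\in\Omega$ satisfy $\Gamma(\lambda_1)>1$, and let $x_1=x(\lambda_1)$. With complex Gaussian $Z$, put $u(s)=\mathbb EU_\sigma(Z^*B_sZ+x_1)$. There is $\delta_1>0$ such that, for every small enough $\sigma>0$, we have $u(1)\ge u(0)+\delta_1$ for all large $d$.*

*Proof.* Constants do not depend on $\sigma$, and $o(1)$ refers to $d\to\infty$ at fixed $\sigma$.

*Step 1: $u$ is convex.* Allow complex $s$. By Cauchy–Binet, the determinant in $U_\sigma$ is a sum of squared moduli of entire functions of $s$. So $u$ is subharmonic. Since $Z$ is unitarily invariant and $e^{itH}$ is unitary, $u$ depends only on $\operatorname{Re}s$. Hence it is convex.

*Step 2: expansion for small $y$.* Let $(\lambda,y)=(\lambda(s),y(s))$ come from Lemma 3, applied to $B_s$ and $x_1$. These are continuous in $s\in[0,1]$. While $\lambda$ lies in a fixed compact subset of the open right half-plane, $Y=B_s+\lambda$ has a bounded inverse. Expanding (3), (4) and (5) in $y^2$ gives
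$$x_d(\lambda)=x_1+O(y^2)+o(1),\tag{7}$$
$$\Gamma^{(s)}(\lambda)=1-\sigma/y+O(y^2)+o(1),\tag{8}$$
$$u'(s)=\frac{y^2}{2|\lambda|^2}\,\partial_s\Gamma^{(s)}(\lambda)+O(y^4)+o(1).\tag{9}$$
Here we used
$$d\,\Gamma^{(s)}(\lambda)=N-2\operatorname{Re}\operatorname{Tr}(\lambda Y^{-1})+|\lambda|^2\|Y^{-1}\|_F^2,$$
and the fact that $\det Y$ and $\operatorname{Tr}Y^{-1}$ do not depend on $s$ at fixed $\lambda$. When $y$ is below a small constant $\delta$, equation (7) and Lemma 1(ii) yield
$$|\lambda-\lambda_1|\le Cy^2+o(1).\tag{10}$$

*Step 3: the start of the path.* The Hermitian part of $Z^*B_0Z+x_1$ is at least $\operatorname{Re}x_1$. So at $s=0$ we have $v\le C\sigma$ and $g_0=\frac1d\mathbb E\operatorname{Tr}(Z^*B_0Z+x_1)^{-1}+O(\sigma^2)$. In particular, $|g_0|\le C$ and $\operatorname{Re}g_0\ge1/C$ for small $\sigma$. Step 2 therefore applies at $s=0$, with $y(0)\le C\sigma$.

Take $\sigma\le\delta^3$. By continuity, (10) keeps $\lambda(s)$ in the disc $|\lambda-\lambda_1|<\operatorname{Re}\lambda_1/2$ until $y$ first reaches $\delta$. So (7)–(10) hold up to that time.

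*Step 4: $y$ reaches $\delta$.* By (2) and the hypothesis, there is $a>0$ such that, for large $d$,
$$\Gamma^{(0)}(\lambda_1)\le1-2a,\qquad\Gamma^{(1)}(\lambda_1)\ge1+2a .$$
The function $s\mapsto\Gamma^{(s)}(\lambda_1)$ is uniformly Lipschitz. Hence it is at least $1+a$ on an interval $[1-a',1]$, with $a'>0$ constant. Until $y$ reaches $\delta$, however, (8) and (10) bound it by $1+C\delta^2+o(1)$. For small $\delta$, it follows that $y$ first reaches $\delta$ at some $s_1\le1-a'$.

At $s_1$, equation (8) gives $\Gamma^{(s_1)}(\lambda_1)\ge1-C\delta^2-o(1)\ge1-a$. Convexity then gives $\partial_s\Gamma^{(s)}(\lambda_1)\ge a$ at $s=s_1$. By (9) and (10), for small $\delta$ and large $d$,
$$u'(s_1)\ge \frac{a\delta^2}{4|\lambda_1|^2},\qquad u'(0)\ge-C\sigma^2-o(1).$$
By Step 1, $u(1)-u(0)\ge s_1u'(0)+(1-s_1)u'(s_1)$. Fixing $\delta$ proves the lemma. ∎

To remove the regularization $\sigma$, we need a least singular value bound for the normalized features themselves.

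**Lemma 5.** *For each fixed nonreal $x$, w.h.p. $\|(J+x)^{-1}\|\le d^6$.*

*Proof.* The normalization is a diffeomorphism onto a ball. Its inverse is $\phi=\sqrt\varepsilon\,\psi\,(1+\varepsilon-\|\psi\|^2)^{-1/2}$, with Jacobian determinant proportional to $(1+\varepsilon-\|\psi\|^2)^{-d/2-1}$. Moreover,
$$(1+\varepsilon-\|\psi\|^2)^{-1}=\frac{\|\phi\|^2+\varepsilon}{\varepsilon(1+\varepsilon)}.$$
The density of $\Phi$ is proportional to $\exp(-\frac d2\operatorname{Tr}\Phi^\top C_0^{-1}\Phi)$. So $\Psi$ has a continuously differentiable, compactly supported density $\varrho$. For every entry $(t,i)$, the chain rule gives $\int|\partial_{ti}\varrho|=\mathbb E|\partial_{ti}\log\varrho|\le Cd$.

The supremum of $\varrho$ along a coordinate line is at most the integral of $|\partial_{ti}\varrho|$ along that line. Hence $\Psi_{ti}$ lies within $d^{-4}$ of any given function of the other entries with probability at most $Cd^{-3}$.

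The polynomial $\det(J+x)$ is not identically zero. It has degree at most two in each entry $\Psi_{ti}$, because that entry affects only row $i$ and column $i$ of $J$, linearly off the diagonal and quadratically on it. A union bound shows that, w.h.p., every entry is at distance at least $d^{-4}$ from the corresponding roots. Then $|\partial_{ti}\log\det(J+x)|\le2d^4$ for all $t,i$.

With $R=(J+x)^{-1}$, the matrix of these derivatives is
$$\nabla=\mathsf D^\top L\Psi R+L^\top\mathsf D\Psi R^\top .$$
Therefore $\Psi^\top\nabla=2I-x(R+R^\top)$, and $\|R+R^\top\|\le Cd^5$ w.h.p. Finally,
$$(J+J^\top+2x)R=(J^\top+x)(R+R^\top).$$
Since $J+J^\top$ is real symmetric, $\|(J+J^\top+2x)^{-1}\|\le1/(2|\operatorname{Im}x|)$. The claim follows. ∎

**Completion of the proof of Theorem 1(b).** Fix $0<x_0<x^*$. The set $\{\lambda\in\Omega:\Gamma(\lambda)>1\}$ is open, and $x(\cdot)$ is a nonconstant holomorphic function. So we may choose $\lambda_1$ as in Lemma 4 with $x_1$ nonreal and $\operatorname{Re}x_1>x_0$.

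Let $\hat\mu_d$ be the eigenvalue distribution of $J$. Let $\mu_d^0$ be the mean eigenvalue distribution of $Z^*B_0Z$, with complex $Z$. The measure $\mu_d^0$ is supported in $\{\operatorname{Re}z\ge0\}$.

We use a standard consequence of Wick's formula (see [17]). For real or complex $Z$ and bounded deterministic matrices $E_j$,
$$\tfrac1d\mathbb E\operatorname{Tr}\prod_{j=1}^kZ^*E_jZ=\sum_{\pi\in NC(k)}\ \prod_{\mathcal I\in\pi}\tfrac1d\operatorname{Tr}\prod_{j\in\mathcal I}E_j+O(1/d),$$
where $NC(k)$ is the set of noncrossing partitions.

The matrices $B$ and $B_0$ have equal traces of powers. With the Poincaré inequality and (1), Wick's formula gives
$$\int z^k\,d\hat\mu_d-\int z^k\,d\mu_d^0\to0\quad\text{in probability, for every }k.\tag{11}$$
By polynomial approximation, it also shows that $\mathbb EU_\sigma(Z^*BZ+x_1)$ differs by $o(1)$ between the real and complex cases. Using the Poincaré inequality and (1) again, $U_\sigma(J+x_1)-u(1)\to0$ in probability for fixed $\sigma>0$.

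Let $\mathcal A$ be the event on which (1) and the bound of Lemma 5 hold. Let $\hat\nu$ be the singular value distribution of $J+x_1$. By (1) and (6), $\mathbb E[1_{\mathcal A}\hat\nu([0,t])]\le Ct$ for $t\ge d^{-1/10}$. On $\mathcal A$, the measure $\hat\nu$ has no mass below $d^{-6}$. Integration by parts gives
$$\mathbb E\big[1_{\mathcal A}(U_\sigma-U_0)(J+x_1)\big]\le Cd^{-1/10}\log d+C\int_0^\infty\frac{\sigma^2\,dt}{t^2+\sigma^2}\le C\sigma+o(1).$$
The constant $\delta_1$ does not depend on $\sigma$, and $u(0)\ge\int\log|z+x_1|\,d\mu_d^0$. Apply Markov's inequality, let $d\to\infty$, and then let $\sigma\to0$. We obtain, w.h.p.,
$$\int\log|z+x_1|\,d\hat\mu_d\ge\int\log|z+x_1|\,d\mu_d^0+\delta_1/2.\tag{12}$$

We claim that $\hat\mu_d(\operatorname{Re}z<-x_0)\ge\delta$ w.h.p. for some $\delta>0$. If not, a diagonal argument gives dimensions $d_j\to\infty$ and realizations along which this mass tends to zero, (1) and (12) hold, and all the differences in (11) tend to zero.

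Pass to weak limits $\mu$ and $\mu^0$. Both are compactly supported in $\{\operatorname{Re}z\ge-x_0\}$, and they have the same moments $\int z^k$. The potentials $\int\log|z+x|\,d\mu(z)$ and $\int\log|z+x|\,d\mu^0(z)$ therefore agree for large $|x|$. Both are harmonic on $\operatorname{Re}x>x_0$, so they agree at $x_1$. Since $\log|z+x_1|$ is upper semicontinuous in $z$, this contradicts (12).

Thus at least $\delta d$ eigenvalues of $A$ have real part above $x_0$, w.h.p. Together with Section B.2, this proves $\mathrm{SEEM}\to x^*$.

Finally, let $l^\top J^\top=z\,l^\top$ with $l\neq0$ and $\operatorname{Re}z<0$. The deviation of $l^\top\theta$ from its fixed value is multiplied at each step by $1-\eta z$, whose modulus exceeds one. Also $l^\top\theta=z^{-1}l^\top\Psi^\top L^\top\mathsf D(\Psi\theta)$ is a fixed linear combination of the Q-values. So the iteration diverges. ∎

## C Proofs for X% Datasets

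### C.1 The Limit Functions

On $\ell^2(\mathbb Z)$, let $M$ be the diagonal Bernoulli($p$) mask. Let $\mathsf c$ and $\mathsf a$ be the convolution operators with symbols $\sqrt f$ and $\sqrt f\,D$. The direction of time is immaterial, since the law of $M$ is invariant under reflection.

On the algebra generated by $M$ and the convolutions, $\tau(Y)=\mathbb EY_{00}$ is a trace. Write $\|Y\|_2^2=\tau(Y^*Y)$. In this appendix,
$$B=\mathsf aM\mathsf c,\qquad T=B(\lambda+B)^{-1}=\mathsf aM(\lambda+M\mathsf c\mathsf aM)^{-1}M\mathsf c,\qquad\rho=\operatorname{Re}\lambda>0 .$$
The last inverse has norm at most $1/\rho$, because $\operatorname{Re}(fD)\ge0$.

**Lemma 6.** *For X% datasets, Assumption 1 holds almost surely, with*
$$\beta(\lambda)=1-\frac cp\,\tau(T),\qquad\Gamma(\lambda)=\frac cp\,\|T\|_2^2 .$$
*At fixed $\lambda$, these quantities are continuous in $f$ under uniformly bounded $L^2$ convergence.*

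*Proof.* Changing $f$ by $\delta$ in $L^2$ changes $\Sigma,F,P$ by $O(\delta\sqrt n)$ in Frobenius norm. So it changes $\beta_d$ and $\Gamma_d$ by $O(\delta)$. The same estimate holds for the infinite operators in $\|\cdot\|_2$. Using Fejér means, we may therefore assume that $f$ is a trigonometric polynomial.

For a small constant $k>0$, the series $G=k\sum_{j\ge0}(I-k(\lambda+F))^j$ converges geometrically, uniformly in $d$. After truncating it, each trace is a sum of translates of a bounded local function of the mask, up to $O(1)$ boundary terms. The strong law, the limit $m/d\to c/p$ and the trace property give the formulas. Uniform Lipschitz continuity extends the convergence from a countable dense set to all $\operatorname{Re}\lambda\ge0$. ∎

Let $b=pfD$ be the symbol of $\bar B=\mathbb EB$, and let $\bar T=\bar B(\lambda+\bar B)^{-1}$. Put
$$I_0=\Big\langle\frac f{|\lambda+b|^2}\Big\rangle,\qquad I_1=\Big\langle\frac{f|D|^2}{|\lambda+b|^2}\Big\rangle,\qquad I_2=I_1+hI_0 .$$
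From $2\operatorname{Re}D=|D|^2+h$ we obtain
$$\operatorname{Re}\tau(\lambda\bar T)=\rho\|\bar T\|_2^2+\tfrac p2|\lambda|^2I_2.\tag{13}$$

**Proof of Theorem 1(c).** For $p=1$ we have $T=\bar T$. So $\operatorname{Re}x=\rho(1-\Gamma)-\frac c2|\lambda|^2I_2$, and this extends by continuity to $\rho=0$. Thus $\Gamma<1$ on $\overline\Omega\setminus\{0\}$. If $0\in\overline\Omega$, then $c=\Gamma(0)\le1$ by continuity, and so $c<1$. Since $\Gamma$ is continuous and vanishes at infinity, $\Gamma_{\max}<1$. ∎

### C.2 Proof of Theorem 2

Let $Y_{ts}=\gamma^{s-t}1_{s\ge t}$ for $t\in\mathcal K$ and $s\in\mathbb Z$. Let $Y_0$ be its restriction to $s\in\mathcal K$. From $\mathbb E\xi_t\xi_s=\gamma^{|t-s|}$ we get
$$F=hY_0,\qquad P=hI,\qquad\Sigma=hYY^\top .$$

Write $\lambda=h\mu$ and $\vartheta=\mu/(1+\mu)$. The matrix $Y_0$ is triangular with unit diagonal, so
$$x=h\mu\Big(1-\frac c{1+\mu}\Big)=h\Big(\mu-c+\frac c{1+\mu}\Big).$$

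Let $j(t,s)=|\mathcal K\cap(t,s]|$. Then
$$[(\mu+Y_0)^{-1}Y]_{ts}=\frac{\gamma^{s-t}\vartheta^{j(t,s)}}{1+\mu}\,1_{s\ge t}.$$
To check this, multiply by $\mu+Y_0$ and use $\mu\vartheta^j+\sum_{i=0}^j\vartheta^i=1+\mu$.

Now $\Gamma_d=\frac1d\|(\mu+Y_0)^{-1}Y\|_F^2$, and $j(t,t+k)$ is binomial and independent of the event $t\in\mathcal K$. The ergodic theorem gives
$$\Gamma=\frac c{|1+\mu|^2}\sum_{k\ge0}\gamma^{2k}(q+p|\vartheta|^2)^k=\frac c{h|1+\mu|^2+\gamma^2p(1+2\operatorname{Re}\mu)}.$$

Replacing $\mu$ by $\operatorname{Re}\mu$ decreases neither $\Gamma$ nor $\operatorname{Re}x$. So both suprema in Theorem 1 may be taken over real $\mu$. On the real axis, $\Omega$ corresponds to $\mu>\max(c-1,0)$. There $x$ increases and $\Gamma$ decreases. Therefore
$$\Gamma_{\max}=\frac c{h+\gamma^2p}\quad(c\le1),\qquad\Gamma_{\max}=\frac c{hc^2+\gamma^2p(2c-1)}\quad(c\ge1).$$
This exceeds one for $c\in(c_-,c_+)$, and is below one outside $[c_-,c_+]$. In the first case, $x^*$ is the value of $x$ at the point where $\Gamma=1$, namely $1+\mu=\zeta$. ∎

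### C.3 Proof of Theorem 3

**Lemma 7.** *Suppose that $f_\gamma/\kappa\le f\le\kappa f_\gamma$, with no normalization of $\langle f\rangle$. Uniformly in $f$, and in $\lambda$ in a compact subset of the open right half-plane, as $h\to0$,*
$$\|T\|_2^2=\|\bar T\|_2^2+pq|\lambda|^2I_0I_1+O(h^{3/2}),\tag{14}$$
$$\frac{\operatorname{Re}\tau(\lambda T)}\rho=\|\bar T\|_2^2+\frac{p|\lambda|^2}{2\rho}I_2+O(h^{3/2}).\tag{15}$$
*Moreover, $\|T\|_2^2=O(h)$ and $I_1=\Theta(h)$.*

*Proof.* We have $h/\kappa\le f|D|^2\le\kappa h$ and $|D|\ge h/2$. Hence
$$\|\mathsf a\|=O(\sqrt h),\qquad\|\mathsf c\|=O(h^{-1/2}),\qquad\|\mathsf c\|_2=O(1).$$
It follows that $b$, $T$, $R=(\lambda+B)^{-1}=(I-T)/\lambda$ and $\bar R=(\lambda+\bar B)^{-1}$ are uniformly bounded. Consequently $\|T\|_2$ and $\|\bar T\|_2$ are $O(\sqrt h)$, and $I_1=\Theta(h)$.

Let $\Xi=M-p$. For convolutions $E_1,E_2$, independence of the mask gives
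$$\tau(\Xi E_1)=0,\qquad\tau(\Xi E_1\Xi E_2)=pq\,\tau(E_1)\tau(E_2),\qquad\|E_1\Xi E_2\|_2^2=pq\|E_1\|_2^2\|E_2\|_2^2 .$$

With $\Delta=B-\bar B=\mathsf a\Xi\mathsf c$, the resolvent identity yields
$$T=\bar T+\lambda\bar R\Delta\bar R-\lambda R(\Delta\bar R\Delta)\bar R .$$
The middle term has trace zero and is orthogonal to $\bar T$. Its squared norm is $pq|\lambda|^2I_0I_1$.

The convolution $E=\mathsf c\bar R\mathsf a$ satisfies $\|E\|_2=O(\sqrt h)$. Therefore
$$\|\Delta\bar R\Delta\|_2\le\|\mathsf a\|\,\|E\Xi\mathsf c\|_2=O(h),\qquad\tau(\Delta\bar R\Delta)=pq\,\tau(E)\langle fD\rangle=O(h^{3/2}),$$
where we used $\langle fD\rangle=\frac12\langle f(|D|^2+h)\rangle=O(h)$. The first bound proves (14).

Since $\|\lambda^2\bar RR-I\|_2=O(\sqrt h)$, the two bounds together give $\tau(T)=\tau(\bar T)+O(h^{3/2})$. With (13), this proves (15). ∎

By Lemma 6, a point $\lambda$ satisfies $\lambda\in\Omega$ and $\Gamma(\lambda)>1$ exactly when
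$$\frac{\operatorname{Re}\tau(\lambda T)}\rho<\frac pc<\|T\|_2^2.\tag{16}$$

**Proof of (a).** Fix $p$, and let $h$ be small. Put
$$\rho=\frac q{37p},\qquad\lambda=\rho+i,\qquad\omega_0=\frac h\rho,\qquad k=\frac{10|\lambda|^2}{p\rho^2}-1,$$
and define
$$f(\omega)=\begin{cases}1/(p\gamma|\sin\omega|),&\omega_0\le|\omega|\le2\omega_0,\\ k\,f_\gamma(\omega),&|\omega|\ge\pi/2,\\ f_\gamma(\omega),&\text{otherwise.}\end{cases}$$
The ratio $f/f_\gamma$ lies between positive constants that depend only on $p$. So Lemma 7 applies.

On $[\omega_0,2\omega_0]$ we have $\operatorname{Im}b=-1$ and
$$0\le\operatorname{Re}b=\frac{|D|^2+h}{2\gamma\sin\omega}\le\rho .$$
Thus $|\lambda+b|\le2\rho$ on this interval. Everywhere $|\lambda+b|\ge\rho$, and $\langle f\rangle\le1+\frac{\log2}{\pi p}+o(1)\le 2/p$. Hence
$$\frac1{37p\rho^2}\le\frac{\log2}{8\pi p\rho^2}\le I_0\le\frac2{p\rho^2}.$$
For each fixed $\omega\ne0$, we have $b(\omega)\to0$ as $h\to0$. Bounded convergence gives
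$$\frac{I_1}h\to\frac{1+k}{2|\lambda|^2}=\frac5{p\rho^2}.$$

So $q\rho I_0\ge1$, and $I_2\le\frac32I_1$ for small $h$. Subtracting (15) from (14) gives
$$\|T\|_2^2-\frac{\operatorname{Re}\tau(\lambda T)}\rho=\frac{p|\lambda|^2}\rho\Big(q\rho I_0I_1-\frac{I_2}2\Big)+O(h^{3/2})\ge\frac{p|\lambda|^2}{4\rho}I_1-O(h^{3/2})>0 .$$
Therefore (16) holds on a nonempty open interval of values of $c$.

It remains to bound these values from below. On the two bands, $|b|^2\le1+\rho^2$. Elsewhere $|b|^2$ contributes at most $p^2h+o(h)$ to $\langle|b|^2\rangle$. Using $\|\bar T\|_2^2\le\langle|b|^2\rangle/\rho^2$ in (14), we obtain
$$\frac{\|T\|_2^2}h\le\frac{1+\rho^2}{\pi\rho^3}+\frac{p^2}{\rho^2}+\frac{10q(1+\rho^2)}{p\rho^4}+o(1)\le\frac{C_1p}{q^3},$$
with an absolute constant $C_1$. Every $c$ in the interval thus exceeds $q^3/(C_1h)$.

Now fix $h$, and replace $f$ by a Fejér mean of high order. By Lemma 6, the inequalities (16) persist on a subinterval. The bounds on $f/f_\gamma$ worsen by at most a factor of two, because the Fejér means of $f_\gamma$ converge uniformly.

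Finally, divide $f$ and $\lambda$ by $\langle f\rangle$. This leaves $T$ unchanged and puts $f$ in $\mathcal F_\kappa(\gamma)$, with $\kappa$ depending only on $p$. Theorem 1(b) gives the claim, with $a_0=1/C_1$. ∎

**Proof of (b).** Suppose that $c\ge400q^3/h$ and $\Gamma_{\max}\ge1$. Choose $\lambda\in\Omega$ with $\Gamma(\lambda)>1-h$. We derive a contradiction for $h$ small in terms of $\kappa$ and $q$.

*Step 1: $\lambda$ stays in a compact subset of the open right half-plane.* For large $d$, equation (2) gives
$$\|FG\|_F^2<d,\qquad|\lambda|^2\operatorname{Tr}(GSG^*)<\rho d .$$
We have $h/\kappa\preceq P\preceq\kappa h$ and $\Sigma\preceq2S/h$. Hence
$$\Gamma_d\le\frac{2\kappa}d\operatorname{Tr}(GSG^*)\le\frac{2\kappa}{|\lambda|},$$
and so $|\lambda|\le4\kappa$.

Next, $S\succeq h/(2\kappa)$, so $\|F^{-1}\|\le2\kappa/h$. Every singular value of $FG=(I+\lambda F^{-1})^{-1}$ is therefore at least $(1+2\kappa|\lambda|/h)^{-1}$. This gives $|\lambda|\ge(\sqrt c-1)h/(2\kappa)$, which is at least a constant multiple of $\sqrt h$.

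Also $\|F\|_F^2\le\|P\|\operatorname{Tr}\Sigma\le n\kappa h$, so $\|G\|_F^2\ge n/(|\lambda|+\sqrt{\kappa h})^2$. Therefore
$$\rho\ge\frac{ch}{2\kappa}\cdot\frac{|\lambda|^2}{(|\lambda|+\sqrt{\kappa h})^2}.$$
The right side is bounded below by a positive constant depending only on $\kappa$ and $q$. So Lemma 7 applies.

*Step 2: necessary conditions.* By Lemma 6 and the choice of $\lambda$,
$$\frac{\operatorname{Re}\tau(\lambda T)}\rho<\frac pc<\|T\|_2^2+O(h^2).$$
Since $I_2\ge I_1=\Theta(h)$, the errors in (14) and (15) can be absorbed for small $h$. This yields
$$q\rho I_0I_1\ge\frac{I_2}3,\qquad\frac pc\ge\|\bar T\|_2^2+\frac{p|\lambda|^2}{3\rho}I_2.\tag{17}$$

*Step 3: the case $q\ge1/2$.* Since $I_0I_1\le I_2^2/(4h)$, the first inequality in (17) gives $I_2\ge4h/(3q\rho)$. The second then gives $c\le9q/(4h)\le9q^3/h$, a contradiction.

*Step 4: the case $q<1/2$.* The first inequality in (17) gives $\rho I_0\ge1/(3q)$. We have $p>1/2$ and $|\lambda+b|\ge\rho+pfh/2$. For $\gamma$ near 1 we also have $|D|\ge|\omega|/2$. These facts give two pointwise bounds:
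$$\frac{\rho f}{|\lambda+b|^2}\le\frac1h,\qquad\frac{\rho f}{|\lambda+b|^2}\le\frac4{|\omega|}\Big|\frac b{\lambda+b}\Big| .$$
Use the first for $|\omega|\le\omega_1:=h/(2q)$. Use the second elsewhere, with Cauchy–Schwarz. Then
$$\frac1{3q}\le\frac1{2\pi q}+\frac{4\|\bar T\|_2}{\sqrt{\pi\omega_1}}.$$
Since $\frac13-\frac1{2\pi}\ge\frac16$, we obtain
$$\|\bar T\|_2^2\ge\frac{\pi h}{1152\,q^3}\ge\frac h{367\,q^3}.$$
By (17), $c\le367q^3/h$, again a contradiction.

Thus $\Gamma_{\max}<1$, and Theorem 1(a) gives convergence. ∎
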